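# Probabilities inside Monadic Second Order Logic: Approximate Evaluation on Networks of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodlaender [6] showed that the probability of a property in counting monadic second order logic can be computed in linear time on probabilistic networks whose moral graph has bounded treewidth. This paper allows formulas to speak about such probabilities. Probability terms may depend on quantified vertices, may be conditioned on evidence, and may be nested with each other and with quantifiers to any depth. There are two restrictions: a set variable that is quantified outside a term does not occur in it, and conditions have no free element variables. For each fixed formula, treewidth bound and $\varepsilon>0$, we evaluate the formula in linear time, provided that each probability may be read with additive error $\varepsilon$. The reason is that probability terms can be eliminated: on a tree decomposition with a constant number of colors, they are definable up to $\varepsilon$ in ordinary monadic second order logic. If one outermost block of set variables does occur in the terms, polynomial time suffices. Exact evaluation is NP-hard on forests, and so is approximate evaluation when either restriction is dropped.

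## 1 Introduction

Lauritzen and Spiegelhalter [16] solve the inference problem for probabilistic networks in linear time when the moral graph has bounded treewidth. Courcelle [9] does the same for deciding graph properties in Counting Monadic Second Order Logic (CMSOL). Bodlaender [6] joined these results: the probability that the variables of the network satisfy a CMSOL property can be computed in linear time. He asked whether other problems on probabilistic networks have a similar logical version.

In his theorem, the logic stands inside the probability. Many questions about networks also need the opposite order. Consider the following.

- What is a smallest set $X$ such that each vertex is joined to some member of $X$ by a path of true variables, with probability at least $0.9$ given the evidence?
- Can the variables be split into three groups, such that any two variables in a group have covariance at most $0.1$?
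- Is it likely that every variable is strongly correlated with some variable that is true?

Each question concerns a relation that is defined by probabilities. Such a relation can be dense, and can join vertices that are far apart. Evaluated exactly, it can encode arbitrary graphs, even when the network is a forest.

In this paper, we show that this obstacle disappears if probabilities are read with a fixed additive error. We define a logic PCMSOL that extends CMSOL with nested probability terms. In it, a set variable quantified outside a term may not occur in the term, and conditions have no free element variables. Our main result (Theorem 2) is that, up to error $\varepsilon$ in each term and on networks of bounded moral treewidth, PCMSOL reduces in linear time to ordinary monadic second order logic on colored trees. Courcelle's theorem and its versions for optimization and counting then apply. No lower bound is assumed on the table entries or on the probability of the evidence.

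We also give a polynomial time algorithm, with the same error, for choosing a set on which the probabilities themselves depend (Theorem 3). An example is to protect a cheapest set of vertices such that all pairs are reliably connected. Theorem 4 shows that the error and both restrictions are needed unless P = NP.

The usual way to approximate on a tree decomposition is to round the messages of a dynamic program, see e.g. [12, 15]. Rounding errors add up along the tree, so the number of message values must grow with the size of the network. This is fatal here, because each alternation of set quantifiers exponentiates the number of states. We need a *constant* number of states, with an error that does not accumulate.

These are provided by Theorem 5, which may be of independent interest. Put matrices of fixed dimension on the edges of a tree, and suppose that their products along downward paths are bounded. Then the nodes can be given a constant number of colors such that a fixed formula recovers every such product up to $\varepsilon$. In particular, for a time-inhomogeneous Markov chain with a fixed number of states, a constant number of bits per step determines all multi-step transition probabilities up to $\varepsilon$.

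The layered structure in that proof is modeled on the factorization forests of Simon [20] and their version for trees by Colcombet [8]. Those theorems concern finite semigroups; we use singular values where they use ideals. Other finite descriptions of products of stochastic matrices are Rabin's theorem [19], which needs an isolated threshold, and the asymptotic decomposition theorem for non-homogeneous chains [21].

Logics with quantifiers over probability terms go back at least to Halpern [14]. The closest work on model checking that we know is by Beauquier, Rabinovich and Slissenko [4]. They treat a monadic logic of probability over a single time-homogeneous finite Markov chain, and also restrict the free variables of probability terms. An unrestricted measure quantifier makes the monadic theory of infinite words undecidable [17]. Dreier, Ganian and Hamm [13] approximate CMSOL with comparisons between weights of sets, under limits on quantifier alternation; their result and ours are incomparable. Probabilities of single queries on treelike data are studied in [1, 2], and a query logic for probabilistic networks in [18].

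Section 2 gives definitions. Section 3 contains the results and their proofs. Some extensions follow in Section 4, and examples and open problems in Section 5.

## 2 Preliminaries

### 2.1 Probabilistic networks

A *probabilistic network* $(G,\kappa)$ consists of a directed acyclic graph $G$ with vertex set $V$, and a table $\kappa_v$ of rational conditional probabilities for each $v\in V$. Each vertex has a boolean variable $x_v$. A *configuration* gives a value to each variable, and has probability
$$\prod_{v\in V}\kappa_v(x_v\mid x_{par(v)}),$$
where $par(v)$ is the set of parents of $v$. The *moral graph* is the undirected graph in which each set $\{v\}\cup par(v)$ is made a clique. We call its treewidth the *moral treewidth* of the network. The *elements* of $G$ are its vertices and arcs. They may carry labels from a fixed finite set.

**Computational model.** As in [6], our linear time bounds count an arithmetic operation on numbers of the input, or on counts and costs, as one step. Let $L$ be the length of the input in bits. Our own calculations with probabilities use floating point numbers of $O(\log L)$ bits. The polynomial time bound in Theorem 3 counts bit operations.

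### 2.2 A logic with probability terms

CMSOL has variables for elements and for sets of elements. Its atoms test equality, membership, labels, whether a vertex is the head or tail of an arc, and the size of a set modulo a constant. Following [6], we add *value tests* $x_v$. We now add two further constructs.

- If $\varphi$ and $\chi$ are formulas, then $\Pr[\varphi\mid\chi]$ is a *term*, with *condition* $\chi$. We omit $\chi$ when it is trivially true.
- If $\alpha_1,\dots,\alpha_j$ are terms and $R$ is a decidable relation on rational numbers, then $R(\alpha_1,\dots,\alpha_j)$ is an atom.

Value tests occur only inside terms, and belong to the innermost term around them. Given values for its free variables, a term denotes the conditional probability of $\varphi$ given $\chi$, for a configuration drawn from the network. It denotes $0$ if $\chi$ has probability $0$. Each term has its own configuration, so the value of an inner term does not depend on the configuration of an outer term.

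**Definition 1.** *A formula $\Phi$ belongs to PCMSOL if*

*(R1) each set variable that is free in a term of $\Phi$ is free in $\Phi$, and*

*(R2) no condition in $\Phi$ has a free element variable.*

*The free set variables of $\Phi$ that occur in terms are its* parameters.

Set quantifiers may thus appear freely inside and outside terms, and $\varphi$ may contain element variables that are bound anywhere outside it. Ordinary evidence satisfies (R2): label the observed vertices with their values, and let $\chi$ say that all labeled vertices have these values. The first question in the introduction asks for a smallest $X$ with
$$\forall v\ \exists u\in X:\ \Pr[\mathit{conn}(u,v)\mid\chi]\ge 0.9,$$
where $\mathit{conn}(u,v)$ says that a path of true variables joins $u$ and $v$. Here $X$ is not a parameter.

**Definition 2.** *Fix a network and values for the parameters. An $\varepsilon$-*reading *assigns a rational number in $[0,1]$ to each occurrence of a term $\Pr[\varphi\mid\chi]$ and each assignment to its remaining free variables. This number must be within $\varepsilon$ of the conditional probability of $\varphi$ given $\chi$, where the terms inside $\varphi$ and $\chi$ have the values assigned by the reading.*

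A reading gives each formula a truth value. The exact semantics is one of the $\varepsilon$-readings. So, if all $\varepsilon$-readings agree on a formula, any one of them gives the exact answer.

### 2.3 Tree decompositions and tree automata

Let the moral treewidth be at most a constant $k$. A tree decomposition of width $k$ of the moral graph can be found in linear time [5]. We may assume that its tree $T$ is rooted, that each inner node has a left and a right child, and that $T$ has $N=O(|V|)$ nodes. We may also assume that each element of $G$ has a leaf of its own, whose bag contains that vertex or both ends of that arc. We identify the element with this leaf. As $\{v\}\cup par(v)$ is a clique, it lies in a bag. We assign $\kappa_v$ to one node with such a bag.

Number the vertices in each bag. Give each node a color that tells which of its numbered vertices it shares with its children, and under which numbers. For a leaf, the color also describes its element and the label of that element. The number of colors depends only on $k$ and the label set. A configuration is written on $T$ by giving the leaf of $v$ the bit $x_v$. We write MSOL for monadic second order logic on colored binary trees.

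**Theorem 1.** [3, 9, 11, 22]

1. *Each CMSOL formula with value tests has an equivalent MSOL formula on $T$ and its bits, which depends only on the formula and $k$.*
2. *Each MSOL formula is equivalent to a deterministic bottom-up finite state tree automaton that reads colors, bits, and marks for the values of the free variables.*
3. *For a fixed MSOL formula, one can in linear time decide it, count its satisfying assignments, and find a satisfying assignment of minimum cost, for additive costs.*

A function on tuples of nodes of colored trees is *definable* if it has finitely many values and, for each value, an MSOL formula describes the tuples with that value.

A *pass* is a bott-up or top-down traversal of $T$ that stores $O(\log L)$ bits at each node, in constant time per node. Each of its steps involves only one node and its children, with their tables, colors and previously stored data.

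## 3 Main results

We first state the results. All algorithms are deterministic.

**Theorem 2.** *Fix a formula $\Phi$ of PCMSOL, an integer $k$, and $\varepsilon>0$. There are an MSOL formula $\Psi$ and a linear time algorithm with the following property. Given a network of moral treewidth at most $k$ and values for the parameters, the algorithm computes a colored tree $T$. There is one $\varepsilon$-reading such that, for all values of the other free variables, $\Phi$ holds under this reading if and only if $\Psi$ holds in $T$.*

*In particular, under this reading, one can in linear time decide $\Phi$, count its satisfying assignments, and find one of minimum additive cost.*

**Corollary 1.** *Fix $k$, $\varepsilon>0$, and CMSOL formulas $\varphi(u,v)$ and $\chi$ with value tests, where $\chi$ is a sentence. There is a constant $c$ such that the following holds for every network of moral treewidth at most $k$ and every $\theta$. Some directed graph on $V$ of clique-width at most $c$ contains all pairs $(u,v)$ with $\Pr[\varphi(u,v)\mid\chi]\ge\theta+\varepsilon$, and no pair for which this probability is less than $\theta-\varepsilon$.*

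In the next theorem, the values of the parameters are sought rather than given.

**Theorem 3.** *Fix $k$, $\varepsilon>0$, and a formula $\Phi(X_1,\dots,X_j)$ of PCMSOL whose free variables are set variables. For each network of moral treewidth at most $k$, there is a family $\mathcal F$ of tuples of sets with the following properties.*

1. *$\mathcal F$ contains each tuple for which $\Phi$ holds under all $\varepsilon$-readings, and only tuples for which $\Phi$ holds under some $\varepsilon$-reading.*
2. *In polynomial time, one can compute $|\mathcal F|$ and find a member of minimum additive cost, if there is one. For $j=1$, one can also compute in polynomial time the probability that the set of true vertices belongs to $\mathcal F$.*

**Theorem 4.** *For each of the following tasks there is a fixed sentence for which the task is NP-hard on networks whose moral graph is a forest.*

1. *Evaluate a sentence of PCMSOL exactly.*
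2. *Evaluate, under some $\frac1{10}$-reading, a sentence that satisfies (R1) but not (R2).*
3. *Evaluate, under some $\frac1{10}$-reading, a sentence $\exists X_1\exists X_2\forall Y:\Pr[\varphi(X_1,X_2,Y)]\ge\frac12$, where $\varphi$ contains no terms.*

### 3.1 Products of matrices along a tree

We write $\|A\|$ for the Euclidean operator norm of a $d\times d$ matrix $A$, and $\sigma_1(A)\ge\dots\ge\sigma_d(A)$ for its singular values. Put $\sigma_{d+1}(A)=0$. We use the standard inequalities
$$\sigma_r(AB)\le\|A\|\sigma_r(B),\qquad \sigma_r(AB)\le\sigma_r(A)\|B\|,\qquad|\sigma_r(A)-\sigma_r(B)|\le\|A-B\|.$$

Suppose that each non-root node $t$ of a rooted binary tree has a real $d\times d$ matrix $A_t$. For a downward path $s=t_0,t_1,\dots,t_j=t$, put $A(s,t)=A_{t_1}\cdots A_{t_j}$. In particular, $A(s,s)=I$.

**Theorem 5.** *Fix integers $d,C\ge1$ and a rational $0<\varepsilon\le1$. There are a finite set of colors and a definable function $E$ with the following property. If $\|A(s,t)\|\le C$ for all downward paths of a tree, then the tree has a coloring such that, for all downward paths,*
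$$\|E(s,t)-A(s,t)\|\le\varepsilon.$$
*For fixed $d$ and $C$, the number of colors is polynomial in $1/\varepsilon$. The coloring is computed top-down. At each node $t$, the computation uses a constant number of products $A(c,t)$, and needs them only up to a fixed additive error.*

The idea is as follows. Each node stores a rounded product from a reference ancestor $c$. If $A(c,s)$ is well conditioned, we can solve $A(c,s)A(s,t)=A(c,t)$ for $A(s,t)$, and the error does not depend on the length of the path. In general, $A(c,s)$ loses some directions. We can still solve the equation if an initial part of the path from $s$ to $t$ leaves no more directions than survive in $A(c,t)$. The next lemma makes this precise.

**Lemma 1.** *Let $P,B,W$ be $d\times d$ matrices of norm at most $C$, and let $1\le r\le d$. Suppose that $\sigma_r(PBW)\ge\tau>0$ and $\sigma_{r+1}(B)\le\eta\le\tau/(2C^2)$. Then, for each $d\times d$ matrix $U$,*
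$$\|BU\|\le\frac{2C^2}{\tau}\bigl(\|PBU\|+C\eta\|U\|\bigr)+\eta\|U\|.$$

*Proof.* Truncating the singular value decomposition of $B$ gives a matrix $B_0$ of rank at most $r$, with $\|B_0\|\le C$ and $\|B-B_0\|\le\eta$. Then $\sigma_r(PB_0W)\ge\tau-C^2\eta\ge\tau/2$. So the image $S$ of $B_0$ has dimension exactly $r$.

Let $\Pi$ be the orthogonal projection onto $S$. From $PB_0W=(P\Pi)(B_0W)$ we get $\sigma_r(P\Pi)\ge\tau/(2C^2)$. As $S$ has dimension $r$, this means that $\|Py\|\ge\tau\|y\|/(2C^2)$ for all $y\in S$. Hence
$$\|B_0U\|\le\frac{2C^2}{\tau}\|PB_0U\|\le\frac{2C^2}{\tau}\bigl(\|PBU\|+C\eta\|U\|\bigr).$$
Finally, $\|BU\|\le\|B_0U\|+\eta\|U\|$. ∎

*Proof of Theorem 5.* Replace each $A_t$ by the block diagonal matrix with blocks $1$ and $A_t$, and increase $d$ by one. We may then assume that $\sigma_1(A(s,t))\ge1$ for all downward paths.

**Constants.** Put $\varepsilon_1=\varepsilon$ and $\tau_1=1/3$. For $r=1,\dots,d$, put
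$$\eta_r=\frac{\varepsilon_r\tau_r}{41C^4},\qquad \varepsilon_{r+1}=\frac{\eta_r}{32C^4},\qquad \tau_{r+1}=\frac{\eta_r}{3C}.$$
Let $\rho=\varepsilon_{d+1}$. This is the smallest of all these numbers.

Let $\mathcal G$ be the finite set of matrices of norm at most $2C$ whose entries are multiples of $1/\lceil d/\rho\rceil$. An *estimate* of a matrix is a member of $\mathcal G$ at distance at most $\rho$ from it. If a matrix of norm at most $C$ is known up to $\rho/2$, then rounding the entries gives an estimate.

**Regions.** For each $r\le d$, we partition the tree into connected *$r$-regions*, working downwards. The highest node of a region is its *top*. The root is a top. Suppose that the parent of $t$ lies in the $r$-region with top $c$. Take an estimate $M$ of $A(c,t)$. If $\sigma_r(M)\ge2\tau_r$, then $t$ joins this region. Otherwise, $t$ is the top of a new $r$-region. For $r=d+1$, each node is a region by itself. The partitions for different $r$ need not refine each other.

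As $\rho\le\tau_r$, we have two properties.

(a) If $r\le d$ and $t$ lies in the $r$-region with top $c$, then $\sigma_r(A(c,t))\ge\tau_r$.

(b) If $r\le d+1$, $t$ is the top of an $r$-region, and its parent lies in the $r$-region with top $c$, then $\sigma_r(A(c,t))<3\tau_r$.

For $r=1$ we always have $\sigma_1(M)\ge1-\rho\ge2\tau_1$. So the whole tree is one $1$-region.

**Colors.** The color of $t$ contains an estimate of $A_t$, unless $t$ is the root. For each $r\le d$, it tells whether $t$ is the top of an $r$-region. It also contains an estimate of $A(c,t)$, where $c$ is the top of the $r$-region of $t$. For fixed $d$ and $C$, the number $1/\rho$ is polynomial in $1/\varepsilon$, and hence so is the number of colors.

*Claim.* For $r=d+1,d,\dots,1$, there is a definable function $E_r$ such that $\|E_r(s,t)-A(s,t)\|\le\varepsilon_r$ for each downward path inside one $r$-region.

*Proof.* For $r=d+1$ we have $s=t$, and we take $E_{d+1}=I$. Let $r\le d$, and assume the claim for $r+1$. Write $\eta=\eta_r$ and $\tau=\tau_r$.

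Consider a path from $s$ down to $t$ inside the $r$-region with top $c$. Call an edge of the path a *break* if its ends lie in different $(r+1)$-regions. If there are at least two breaks, let $z$ be the lower end of the second one. Otherwise, let $z=t$. Put $B=A(s,z)$.

The path from $s$ to $z$ consists of at most two breaks and at most two paths inside $(r+1)$-regions. So $B=F_1\cdots F_j$ with $j\le4$, where each $F_i$ is a path product. For each $F_i$ we have a matrix $\hat F_i$ at distance at most $\varepsilon_{r+1}$ from it. For a break, $\hat F_i$ is found in a color, and otherwise it is a value of $E_{r+1}$. Put $\hat B=\hat F_1\cdots\hat F_j$. We have $\|\hat F_i\|\le 2C$ and
$$B-\hat B=\sum_{i=1}^j F_1\cdots F_{i-1}(F_i-\hat F_i)\hat F_{i+1}\cdots\hat F_j.$$
As $F_1\cdots F_{i-1}$ is a path product, it follows that
$$\|B-\hat B\|\le4C(2C)^3\varepsilon_{r+1}=\eta.\tag{1}$$
If there are fewer than two breaks, we put $E_r(s,t)=\hat B$. This suffices, since $\eta\le\varepsilon_r$.

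Now suppose that there are at least two breaks. The lower end $c'$ of the first break is the top of the $(r+1)$-region that contains the parent of $z$. By (b),
$$\sigma_{r+1}(B)\le\|A(s,c')\|\,\sigma_{r+1}(A(c',z))\le3C\tau_{r+1}=\eta.\tag{2}$$
Put $P=A(c,s)$, $W=A(z,t)$ and $Q=A(c,t)=PBW$. By (a), $\sigma_r(Q)\ge\tau$. The colors of $s$ and $t$ contain estimates $\hat P$ and $\hat Q$ of $P$ and $Q$.

Let $\hat W$ be the member of $\mathcal G$ that minimizes $\|\hat P\hat B\hat W-\hat Q\|$, with ties broken by a fixed order. We put
$$E_r(s,t)=\hat B\hat W.$$

To bound the error, note that $\|\hat P\hat B-PB\|\le3C\eta$ by (1). So, for each $W'\in\mathcal G$, the matrices $\hat P\hat BW'-\hat Q$ and $PBW'-Q$ are at distance at most $6C^2\eta+\eta\le7C^2\eta$. If $W'$ is an estimate of $W$, then $\|PBW'-Q\|\le C^2\eta$. The choice of $\hat W$ therefore gives
$$\|PB(\hat W-W)\|=\|PB\hat W-Q\|\le15C^2\eta.$$
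By (2), Lemma 1 applies. We use it with $U=\hat W-W$, which has norm at most $3C$. As $A(s,t)=BW$, we obtain
$$\begin{aligned}\|E_r(s,t)-A(s,t)\|&\le\|(\hat B-B)\hat W\|+\|BU\|\\&\le2C\eta+\frac{2C^2}{\tau}\,(15C^2\eta+3C^2\eta)+3C\eta\ \le\ \frac{41C^4\eta}{\tau}=\varepsilon_r.\end{aligned}$$

Finally, the first two breaks can be defined from $s$, $t$ and the colors. The value $E_r(s,t)$ is a fixed function of whether these breaks exist, of at most two values of $E_{r+1}$, and of at most four colors. So $E_r$ is definable. ∎

As the whole tree is one $1$-region, $E_1$ gives the function required by the theorem, after deleting the added coordinate. ∎

### 3.2 Eliminating one term

Let $T$ be the tree of Section 2.3, possibly with further colors from a fixed finite set.

**Lemma 2.** *Let $\varphi(u_1,\dots,u_m)$ and $\chi$ be MSOL formulas on $T$ and its bits, where $\chi$ is a sentence and $u_1,\dots,u_m$ are element variables. Fix $k$ and $\varepsilon>0$. There are a finite set of additional colors and a definable function $q$, with rational values in $[0,1]$, such that a constant number of passes computes a coloring with*
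$$\bigl|q(v_1,\dots,v_m)-\Pr[\varphi(v_1,\dots,v_m)\mid\chi]\bigr|\le\varepsilon$$
*for all leaves $v_1,\dots,v_m$. The formulas that define $q$ do not mention the bits.*

*Proof.* Take deterministic automata $M_\chi$ and $M_\varphi$ from Theorem 1. Throughout, $t_1$ and $t_2$ denote the children of an inner node $t$.

**The conditional distribution.** A *local state* of a node consists of values for the variables in its bag and a state of $M_\chi$. Using the numbering of the bags, we take all local states from one fixed finite set $H$.

For an inner node $t$, define $w_t(h,h_1,h_2)$ as follows. Suppose that $h,h_1,h_2$ are local states of $t,t_1,t_2$ that agree on shared variables and follow the transition of $M_\chi$ at $t$. Then $w_t(h,h_1,h_2)$ is the product of the entries, selected by $h$, of the tables assigned to $t$. In all other cases it is $0$. For a leaf $t$, define $w_t(h)$ in the same way.

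A configuration determines a local state at each node, and the product of the corresponding weights is its probability. Every other choice of local states has product $0$.

In a bottom-up pass, compute $\lambda_t(h)=w_t(h)$ at the leaves, and
$$\lambda_t(h)=\sum_{h_1,h_2}w_t(h,h_1,h_2)\,\lambda_{t_1}(h_1)\,\lambda_{t_2}(h_2)$$
at the inner nodes. Put
$$p_t(h_1,h_2\mid h)=\frac{w_t(h,h_1,h_2)\,\lambda_{t_1}(h_1)\,\lambda_{t_2}(h_2)}{\lambda_t(h)},$$
or $0$ if $\lambda_t(h)=0$. Let $o$ be the root. Restrict $\lambda_o$ to the local states in which $M_\chi$ accepts, and normalize it to a distribution $\pi$. If the restriction is zero, put $\pi=0$; then $\Pr[\chi]=0$, and equation (3) below gives the required value $0$.

Otherwise, draw the local state of the root from $\pi$, and then draw the local states of the children of each node $t$ from $p_t$. The factors $\lambda_t$ cancel in the probability of an outcome. So this process generates the distribution of the network conditioned on $\chi$.

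**Matrices on the edges.** Fix $v_1,\dots,v_m$ and mark these leaves. We define vectors $\mu_t$, indexed by the pairs $(h,b)$ with $h\in H$ and $b$ a state of $M_\varphi$. Let $d$ be the number of such pairs.

At a leaf, $\mu_t(h,b)$ is $1$ if $M_\varphi$ enters $b$ on the color, the marks, and the bit given by $h$, and is $0$ otherwise. At an inner node, $\mu_t=J_t(\mu_{t_1},\mu_{t_2})$, where $J_t$ is the bilinear map
$$J_t(\mu,\mu')(h,b)=\sum p_t(h_1,h_2\mid h)\,\mu(h_1,b_1)\,\mu'(h_2,b_2).$$
The sum is over all $h_1,h_2$, and all $b_1,b_2$ from which $M_\varphi$ moves to $b$ at $t$.

By induction, $\mu_t(h,b)$ is the probability that $M_\varphi$ has state $b$ at $t$, given that the process has local state $h$ at $t$, whenever the latter event has positive probability. Hence
$$\Pr[\varphi(v_1,\dots,v_m)\mid\chi]=\sum_{h}\ \sum_{b\text{ accepting}}\pi(h)\,\mu_o(h,b).\tag{3}$$

Let $\mu_t^0$ be the vector that is obtained when no leaf is marked. A second bottom-up pass computes all $\mu_t^0$. Define matrices $A_{t_1}$ and $A_{t_2}$ by
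$$A_{t_1}\mu=J_t(\mu,\mu^0_{t_2}),\qquad A_{t_2}\mu=J_t(\mu^0_{t_1},\mu).$$
They do not depend on $v_1,\dots,v_m$. If $t$ is a descendant of $s$, and all marked leaves in the subtree of $s$ lie in the subtree of $t$, then
$$\mu_s=A(s,t)\,\mu_t.\tag{4}$$

*Claim.* All entries of each $A(s,t)$ lie in $[0,1]$, and hence $\|A(s,t)\|\le d$.

*Proof.* Put $\|\mu\|_*=\max_h\sum_b|\mu(h,b)|$. For each $h$, the numbers $p_t(h_1,h_2\mid h)$ sum to at most $1$, and each pair $b_1,b_2$ leads to exactly one $b$. So $\|J_t(\mu,\mu')\|_*\le\|\mu\|_*\|\mu'\|_*$. By induction, $\|\mu^0_t\|_*\le1$. Thus no $A_t$ increases $\|\cdot\|_*$, and neither does any product of these matrices. Their entries are non-negative, and applying a product to the standard basis vectors proves the claim. ∎

**The function $q$.** If $m=0$, we store a rounded value of (3) in the color of the root. Let $m\ge1$. The *key nodes* are the marked leaves and their pairwise lowest common ancestors. There are at most $2m-1$ of them.

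Let $t$ be an inner key node, and let $y_1,y_2$ be the highest key nodes in the subtrees of $t_1,t_2$. By (4),
$$\mu_t=J_t\bigl(A(t_1,y_1)\mu_{y_1},\ A(t_2,y_2)\mu_{y_2}\bigr).$$
Also, $\mu_o=A(o,y)\mu_y$ for the highest key node $y$. So (3) is a polynomial in the entries of at most $2m-1$ path products, of at most $m-1$ tables $p_t$, and of $\pi$. All these entries lie in $[0,1]$.

The polynomial is determined by the marks, the relative positions of the key nodes, and their present colors. It therefore belongs to a fixed finite list. Choose a rational $0<\varepsilon'\le1$ such that changing each argument from a value in $[0,1]$ by at most $\varepsilon'$ changes each polynomial in the list by at most $\varepsilon$.

Apply Theorem 5 with $C=d$ and error $\varepsilon'$. Add to the color of each inner node $t$ the table $p_t$, rounded to a fixed grid with error at most $\varepsilon'$. Add $\pi$ to the color of the root in the same way. Let $q(v_1,\dots,v_m)$ be the value of the appropriate polynomial on these rounded tables and on the matrices $E(\cdot,\cdot)$, truncated to $[0,1]$. Its error is at most $\varepsilon$. The key nodes can be defined from $v_1,\dots,v_m$, and $E$ is definable, so $q$ is definable.

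**Precision.** The products needed for Theorem 5 are computed in a top-down pass, with $A(c,t)=A(c,s)A_t$ for the parent $s$ of $t$. We check that $O(\log L)$ bits per number suffice.

All the numbers $\lambda_t$, $p_t$, $\pi$, $\mu^0_t$ and $A(c,t)$ arise from table entries by addition, multiplication and division of non-negative numbers. Use floating point arithmetic in which each operation is correct within a factor $1+\gamma$. Zeros are then computed exactly.

Say that a computed number has *index* $i$ if it is within a factor $(1+\gamma)^i$ of its exact value. For operands of indices $i$ and $i'$, a sum has index $\max(i,i')+1$, and a product or quotient has index $i+i'+1$. By induction over subtrees, $\lambda_t$, $p_t$ and $\pi$ have index $O(N)$, and $\mu^0_t$ and $A_t$ have index $O(N^2)$. The path products then have index $O(N^3)$.

The numbers that we round to colors lie in $[0,1]$. So any fixed additive error is reached when $\gamma$ is a small enough constant multiple of $N^{-3}$. The same induction shows that the binary logarithm of each non-zero number is bounded in absolute value by a polynomial in $L$. Mantissas and exponents thus have $O(\log L)$ bits. ∎

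### 3.3 The algorithms

*Proof of Theorem 2.* Build $T$ as in Section 2.3, and record the values of the parameters in the colors of the leaves. Translate the atoms and quantifiers of $\Phi$ to $T$ by Theorem 1. We then remove the terms from the inside out.

Consider an atom $R(\alpha_1,\dots,\alpha_j)$ whose terms contain no further terms. By (R1), their only free set variables are parameters, and these are now colors. By (R2), their conditions are sentences. So Lemma 2 applies to each $\alpha_i$. It adds colors and gives a definable function $q_i$, which we take as the reading of $\alpha_i$.

Each $q_i$ has finitely many values. Hence $R(q_1,\dots,q_j)$ is equivalent to a fixed MSOL formula on the colored tree, and we replace the atom by this formula. We repeat this until no terms are left. The result is $\Psi$.

When a term is treated, the terms inside it already have the values of the reading. So the functions $q_i$ form an $\varepsilon$-reading in the sense of Definition 2. Under this reading, $\Phi$ is equivalent to $\Psi$. All formulas, automata and color sets depend only on $\Phi$, $k$ and $\varepsilon$. The algorithm makes a constant number of passes, and so takes linear time. The last statement of the theorem follows from Theorem 1. ∎

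*Proof of Corollary 1.* Take $q$ from Lemma 2, and let the graph consist of the pairs with $q(u,v)\ge\theta$. As $q$ has finitely many values, one of finitely many MSOL formulas defines this graph in a colored binary tree. The graphs that a fixed MSOL formula defines in colored binary trees have bounded clique-width [10]. ∎

*Proof of Theorem 3.* Treat all of $X_1,\dots,X_j$ as parameters. The shape of $T$ does not depend on their values, and we use the same floating point format for all values. Let $\mathcal F$ consist of the tuples for which $\Psi$ holds in the colored tree computed above. The first statement follows from Theorem 2.

Add a last pass that runs an automaton for $\Psi$. The *record* of a node consists of everything that the passes store there. For a leaf, it also tells to which sets $X_i$ the element belongs. A record has $O(\log L)$ bits, so there are polynomially many possible records.

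Call an assignment of records to the nodes *consistent* if it obeys every step of every pass. Each step is a condition on the records of one node and its children, and can be tested in polynomial time. A step that would overflow counts as violated. The passes are deterministic, so each tuple of sets has exactly one consistent assignment. The tuple is in $\mathcal F$ if and only if the record of the root is accepting.

We now use dynamic programming. For a node $t$ and a record $a$, let $D_t(a)$ be the number of assignments to the subtree of $t$ that give $t$ the record $a$ and obey all steps within the subtree. At a leaf, $D_t(a)$ is $0$ or $1$. At an inner node,
$$D_t(a)=\sum D_{t_1}(a_1)\,D_{t_2}(a_2),$$
where the sum is over the pairs for which $(a,a_1,a_2)$ obeys the steps at $t$. The sum of $D_o(a)$ over the accepting records $a$ is $|\mathcal F|$. With minimum and addition in place of addition and multiplication, and with costs at the leaves, we find a cheapest member.

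For the probability, extend each record with values for the variables in the bag. Require that adjacent nodes agree on shared variables, and that $X_1$ is the set of true vertices. At each node, multiply by the entries of the tables assigned to it. Each configuration has exactly one consistent assignment, whose weight is the probability of the configuration. So the sum at the root is the required probability. All numbers have polynomially many bits. ∎

### 3.4 The restrictions are needed

*Proof of Theorem 4.* We reduce from 3-coloring a graph $\Gamma$ on $\{1,\dots,n\}$, with $n\ge2$. In all networks below, each vertex has at most one parent and its table ignores this parent. So the variables are independent, and the moral graph is a forest.

**Parts 1 and 2.** For each edge $\{a,b\}$ of $\Gamma$, take two new vertices, a *copy* of $a$ and a copy of $b$, and join them by an arc. A copy of $a$ is true with probability $9^a/(1+9^a)$.

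The sentence says that the vertices can be given three colors, such that the ends of each arc differ, and such that $u$ and $v$ have the same color whenever $\mathit{same}(u,v)$ holds. It expresses that $\Gamma$ is 3-colorable if, for distinct $u$ and $v$, the formula $\mathit{same}(u,v)$ says that they are copies of one vertex.

For part 1, let $\mathit{same}(u,v)$ be $\Pr[x_u]=\Pr[x_v]$. For part 2, let $u\neq v$ be copies of $a$ and $b$. Then
$$\Pr[x_u\mid x_u\ne x_v]=\frac{9^a}{9^a+9^b}.$$
This is $1/2$ if $a=b$, and is at most $0.1$ or at least $0.9$ otherwise. Let $\mathit{same}(u,v)$ say that this term lies in $[0.3,0.7]$. This has the required meaning under every $\frac1{10}$-reading.

**Part 3.** A *gadget* is a labeled tree. Its root has a child for each edge $\{a,b\}$ of $\Gamma$, and this child has a copy of $a$ and a copy of $b$ as children. Each copy of $a$ has two children, its first and second *coin*, each true with probability $a/n$. The root has two further children $f$ and $g$, true with probabilities $1/2$ and $1-1/(2n^2)$.

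The sets $X_1,X_2$ encode colors for the copies. The *outcome* of a gadget is defined as follows.

- It is false if the colors in the gadget are not all among three designated colors, or if the two copies of some edge have the same color.
- Otherwise, it is true unless $Y$ contains exactly two copies of the gadget and these have different colors.
- In the remaining case, let $\xi_1,\xi_2$ and $\zeta_1,\zeta_2$ be the coins of these two copies, read as $0$ or $1$. Put $Z=(\xi_1-\zeta_1)(\xi_2-\zeta_2)$. The outcome is true if and only if $g$ is true and either $Z=1$, or $Z=0$ and $f$ is true.

In the last case, for copies of $a$ and $b$, the expectation of $Z$ is $(a-b)^2/n^2$. As $Z\in\{-1,0,1\}$, the outcome is true with probability
$$\frac12\Bigl(1+\frac{(a-b)^2}{n^2}\Bigr)\Bigl(1-\frac1{2n^2}\Bigr).$$
Put $\beta=1/(8n^2)$. The probability is at least $\frac12+\beta$ if $a\ne b$, and at most $\frac12-\beta$ if $a=b$.

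If $\Gamma$ is 3-colorable, give each copy the color of its vertex. The probability is then at least $\frac12+\beta$ for every $Y$. If $\Gamma$ is not 3-colorable, every choice of colors either falls in the first case or gives different colors to two copies of one vertex. Some $Y$ then makes the probability at most $\frac12-\beta$.

We amplify the gap with a read-once formula, as in Valiant [23]. Take a complete ternary tree of depth $\ell$, with a separate gadget at each leaf. Let $\varphi$ say that the recursive majority of the outcomes is true. This is expressible in CMSOL with value tests.

For fixed $X_1,X_2,Y$ the outcomes are independent, and $Y$ can be chosen separately in each gadget. If three independent events have probability at least $\frac12+\delta$, then their majority has probability at least $\frac12+\frac32\delta-2\delta^3$. The same holds for their complements. For $0\le\delta\le0.4$, this multiplies $\delta$ by at least $1.18$. So, for some $\ell=O(\log n)$,
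$$\max_{X_1,X_2}\ \min_Y\ \Pr[\varphi(X_1,X_2,Y)]$$
is at least $0.9$ if $\Gamma$ is 3-colorable, and at most $0.1$ otherwise. The network has polynomial size, and every $\frac1{10}$-reading gives the correct answer. ∎

## 4 Extensions

### 4.1 Larger domains and additional edges

Variables may have any bounded number of values; this only enlarges the set $H$ in Lemma 2 and the alphabets of the automata. Formulas may also use additional edges, provided that the moral graph together with these edges has bounded treewidth.

### 4.2 Conditions that depend on vertices

Part 2 of Theorem 4 uses conditions of very small probability. Suppose instead that $\Pr[\psi(\bar u)\mid\chi]\ge\delta$ for a fixed $\delta>0$. Then $\Pr[\varphi(\bar u)\mid\psi(\bar u)\wedge\chi]$ is the quotient of the terms $\Pr[\varphi\wedge\psi\mid\chi]$ and $\Pr[\psi\mid\chi]$, which both satisfy (R2). For $\varepsilon\le1$, reading them with error $\varepsilon\delta/3$ gives the quotient with error at most $\varepsilon$.

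### 4.3 Fractions of vertices

Give each vertex $w$ an additional independent fair bit $y_w$, and let $\chi$ say that exactly one of these bits is true. For a formula $\psi$ without value tests of its own,
$$\Pr[\exists w\,(y_w\wedge\psi(\bar u,w))\mid\chi]$$
is the fraction of vertices $w$ that satisfy $\psi(\bar u,w)$. So the results also cover nested quantifiers such as "for at least a third of the vertices", subject to (R1) and with additive error $\varepsilon$ in the fraction.

## 5 Conclusions

**Examples.** For formulas that are monotone in their terms, readings give guarantees of a familiar kind. In each example, the moral treewidth, the threshold $\theta$ and $\varepsilon$ are fixed.

- *Reliable covering.* Apply Theorem 2 to the formula of Section 2.2, with threshold $\theta-\varepsilon$. In linear time, we obtain a set that serves each vertex with probability at least $\theta-2\varepsilon$. It is no larger than the smallest set that serves each vertex with probability at least $\theta$, if such a set exists.
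- *Network design.* Let $\Phi(X)$ say that each pair of vertices is joined, with probability at least $\theta-\varepsilon$, by a path whose vertices are true or belong to $X$. If some set achieves $\theta$ for all pairs, Theorem 3 finds a set of no greater cost that achieves $\theta-2\varepsilon$ for all pairs.
- *Future observations.* Let $\chi(X)$ say that the vertices to be observed have the values given by $X$. Let $\Phi(X)$ say that each variable has a value of probability at least $\theta$, given $\chi(X)$. The probability of $\Phi$ is a version for all variables at once of the same-decision probability [7]. Theorem 3 computes a number between its values for the thresholds $\theta+\varepsilon$ and $\theta-\varepsilon$.

**Time and space considerations.** The constants are large. For a single term, the number of colors is polynomial in $1/\varepsilon$, but the degree grows exponentially with the dimension $d$. The usual cost of turning formulas into automata comes on top of this. The exponent in Theorem 3 may depend on $\Phi$, $k$ and $\varepsilon$. All errors are additive, so the results do not distinguish between very small probabilities.

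**Final conclusions.** On networks of bounded moral treewidth, probabilities of monadic second order properties of vertices can be defined, up to any fixed error, in the logic itself, once the tree decomposition has been suitably colored. The following questions remain open.

- Can the number of colors in Theorem 5 be reduced to $(Cd/\varepsilon)^{\mathrm{poly}(d)}$?
- Can the exponent in Theorem 3 be made independent of $\varepsilon$ for formulas with nested terms?
- Does polynomial time still suffice if quantified sets may occur in the special terms $|X|/|V|$, with any number of quantifier alternations?
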